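\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\algtext*{EndIf}
\algtext*{EndFor}

\newcommand{\posreals}{\mathbb{R}_{+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\unit}[1]{\mathbf{1}_{#1}}
\newcommand{\WZ}{Ward and \v{Z}ivn\'y}

\begin{document}

\title{\Large A Short Analysis of Greedy Algorithms\\ for $r$-wise Monotone $k$-Set Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
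\WZ{} studied the maximization of non-negative functions of $k$ disjoint sets under two assumptions: submodularity in every orthant and $r$-wise monotonicity. They proved that deterministic greedy has ratio $1/(1+r)$ and that, when $r=k$, randomized greedy has ratio $1/(1+\sqrt{k/2})$. We derive both guarantees, for the same algorithms, from one short lemma. The original randomized analysis solves a linear program and then verifies a sum-of-squares identity. Ours bounds an average by a maximum and applies the Cauchy--Schwarz inequality.

The same argument proves more: sampling among the $r$ best labels gives ratio $1/(1+\sqrt{r/2})$ for all $2\le r\le k$. We also prove, with a single telescoping sum, that the functions with $r=2$ are exactly the $k$-submodular functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A function $f$ on the subsets of a finite set $U$ is \emph{submodular} when
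\[
f(S)+f(T)\ \ge\ f(S\cap T)+f(S\cup T)\qquad\text{for all } S,T\subseteq U.
\]
In many problems one must decide both which elements to select and which of $k$ labels to give each of them. A solution is then a tuple of $k$ disjoint sets, and the analogous inequality defines the \emph{$k$-submodular} functions, called \emph{bisubmodular} when $k=2$.

\WZ{}~\cite{WZ} placed these functions in a larger family. Its members have diminishing returns, and the marginal values of any $r$ distinct labels for one element have a non-negative sum. Their main result is that such a function can be maximized in the value oracle model to within $1/(1+r)$ by a deterministic greedy algorithm and, for $r=k$, to within $1/(1+\sqrt{k/2})$ by a randomized one. They also identified the case $r=2$ with $k$-submodularity, and so obtained a $1/3$-approximation for $k$-submodular functions. This paper gives a short, self-contained proof of all these statements.

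\subsection{Related work}

The algorithms of~\cite{WZ} descend from the double greedy algorithm of Buchbinder, Feldman, Naor, and Schwartz~\cite{BFNS}. So does the method of analysis, in which an optimal solution is modified one element at a time to agree with the algorithm. We use this exchange step too, in the form given in~\cite{WZ}.

Later work has concentrated on $r=2$. Iwata, Tanigawa, and Yoshida~\cite{ITY} obtained ratio $1/2$ for $k$-submodular functions. For $k\ge3$ this was improved by Oshima~\cite{Oshima} and then by Aggarwal~\cite{Aggarwal}, whose ratio for $k\ge5$ matches a hardness result of Chen~\cite{Chen}. Chen et al.~\cite{Top2}, working on constrained problems, sample proportionally between the two best labels. Their one-step bound, proved by cases, implies the case $r=2$ of our Theorem~\ref{thm:rand}. They also track the gap between a comparison solution and the current one, as we do. These analyses assume pairwise monotonicity, so they do not cover $r=k\ge3$. For that case, the only earlier proof we know is the original one.

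The characterization of $k$-submodularity is due to Ando, Fujishige, and Naitoh~\cite{AFN} for $k=2$. Huber and Kolmogorov~\cite[Proposition~5]{HK} deduce the general case by citing that result, and \WZ{} give a direct proof.

\subsection{Contributions}

Section~\ref{sec:char} proves the characterization. Given two solutions, we erase their conflicting labels in opposite orders. The resulting telescoping sum replaces both the inductive lemma of~\cite{WZ}, which also mixes the labels of two solutions, and the reduction to that lemma.

Section~\ref{sec:det} bounds how much one assignment can reduce the gap between a partial solution and its best completion. The ratio $1/(1+r)$ follows at once. The original proof of this ratio is already short, and ours is the same idea, arranged to serve the randomized algorithm as well.

Section~\ref{sec:rand} contains the main simplification. Under proportional sampling, \emph{the gap drops in expectation by at most the sum of the two largest marginal values}, truncated at zero. This observation removes the linear program of~\cite{WZ} and the study of its extreme points. It also leaves a product of two linear forms to be bounded, so one line of Cauchy--Schwarz replaces the sum-of-squares computation. That line is an instance of Buzano's inequality~\cite{Buzano}, and we prove it directly. Nothing in the argument requires $r=k$, so we state it for all $r\ge2$. To our knowledge the resulting guarantee is new for $2<r<k$.

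\section{Preliminaries}\label{sec:prelim}

Fix a finite set $U$ and an integer $k\ge2$. We call $1,\dots,k$ \emph{labels}. A \emph{partial solution} is a vector $\vs\in\{0,\dots,k\}^U$, where $s_e=0$ means that $e$ has no label. An \emph{orthant} is a partial solution with no zero coordinate. We write $\vs\preceq\vt$, and say that $\vt$ \emph{extends} $\vs$, if $t_e=s_e$ whenever $s_e\ne0$.

Two partial solutions \emph{conflict} at $e$ if their coordinates at $e$ are non-zero and different. They are \emph{compatible} if they have no conflict, that is, if some orthant extends both. The \emph{meet} $\vs\sqcap\vt$ keeps the labels on which $\vs$ and $\vt$ agree and is $0$ elsewhere. The \emph{join} $\vs\sqcup\vt$ is $0$ at each conflict and equals $\max(s_e,t_e)$ at every other $e$.

Let $f:\{0,\dots,k\}^U\to\posreals$, and let $\OPT$ be its maximum value. If $s_e=0$, then $\vs+i\unit{e}$ is obtained from $\vs$ by giving $e$ the label $i$, and the \emph{marginal value} of this assignment is
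\[
f_{i,e}(\vs)=f(\vs+i\unit{e})-f(\vs).
\]

\begin{definition}
The function $f$ is \emph{$k$-submodular} if all $\vs,\vt$ satisfy
\begin{equation}\label{eq:sub}
f(\vs)+f(\vt)\ \ge\ f(\vs\sqcap\vt)+f(\vs\sqcup\vt).
\end{equation}
It is \emph{submodular in every orthant} if \eqref{eq:sub} holds for all compatible $\vs,\vt$. It is \emph{$r$-wise monotone} if $\sum_{i\in I}f_{i,e}(\vs)\ge0$ whenever $s_e=0$ and $I$ is a set of $r$ labels. For $r=2$ we say \emph{pairwise monotone}.
\end{definition}

Submodularity in every orthant gives diminishing returns:
\begin{equation}\label{eq:dr}
f_{i,e}(\vs)\ \ge\ f_{i,e}(\vt)\qquad\text{if }\vs\preceq\vt\text{ and }t_e=0.
\end{equation}
This is \eqref{eq:sub} for the compatible pair $\vs+i\unit{e}$ and $\vt$, whose meet is $\vs$ and whose join is $\vt+i\unit{e}$.

\section{Characterization of $k$-Submodularity}\label{sec:char}

\begin{theorem}[\cite{AFN,HK,WZ}]\label{thm:char}
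The $k$-submodular functions are exactly the pairwise monotone functions that are submodular in every orthant.
\end{theorem}

\begin{proof}
A $k$-submodular function satisfies \eqref{eq:sub} for compatible pairs in particular. If $s_e=0$ and $i\ne j$ are labels, then $\vs+i\unit{e}$ and $\vs+j\unit{e}$ have meet and join both equal to $\vs$, so \eqref{eq:sub} also gives pairwise monotonicity.

Conversely, assume the two properties, and let $\vx$ and $\vz$ conflict exactly at $e_1,\dots,e_m$. For $0\le j\le m$, define
\[
\vx^{j}=\vx\text{ with }e_1,\dots,e_j\text{ set to }0,\qquad
\vz^{j}=\vz\text{ with }e_{j+1},\dots,e_m\text{ set to }0.
\]
For $1\le j\le m$, the vectors $\vx^j$ and $\vz^{j-1}$ are compatible and both vanish at $e=e_j$. Their join $\vt$ therefore extends both and has $t_e=0$. By \eqref{eq:dr} and pairwise monotonicity,
\[
\bigl[f(\vx^{j-1})-f(\vx^{j})\bigr]+\bigl[f(\vz^{j})-f(\vz^{j-1})\bigr]
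\ \ge\ f_{x_e,e}(\vt)+f_{z_e,e}(\vt)\ \ge\ 0.
\]
Since $\vx^0=\vx$ and $\vz^m=\vz$, summing over $j$ gives $f(\vx)+f(\vz)\ge f(\vx^m)+f(\vz^0)$. The pair $\vx^m,\vz^0$ is compatible and has the same meet and join as $\vx,\vz$. Hence the right-hand side is at least $f(\vx\sqcap\vz)+f(\vx\sqcup\vz)$.
\end{proof}

\section{A Deterministic Greedy Algorithm}\label{sec:det}

In this section and the next, $f$ is non-negative, submodular in every orthant, and $r$-wise monotone. Both algorithms start from $\zero$ and label the elements one at a time in an arbitrary order, using $O(k|U|)$ value queries. The deterministic algorithm always takes a best label.

\begin{algorithm}[H]
\caption{Deterministic Greedy}\label{alg:det}
\begin{algorithmic}
\State $\vs\gets\zero$
\For{each $e\in U$}
\State $s_e\gets$ the smallest label $i$ that maximizes $f_{i,e}(\vs)$
\EndFor
\State \Return $\vs$
\end{algorithmic}
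\end{algorithm}

\begin{theorem}[\cite{WZ}]\label{thm:det}
For $1\le r\le k$, the output $\vs$ of Algorithm~\ref{alg:det} satisfies $(1+r)f(\vs)\ge\OPT$.
\end{theorem}

We measure progress by the \emph{gap}
\[
G(\vs)=\max\{f(\vo):\vo\text{ is an orthant extending }\vs\}-f(\vs).
\]
By $r$-wise monotonicity, an unlabeled element always has a label of non-negative marginal value, so some orthant attains $\OPT$. Thus the gap starts at $G(\zero)=\OPT-f(\zero)$, and it is $0$ once every element is labeled.

Consider one step, with current solution $\vs$ and next element $e$. For this step only, number the labels in non-increasing order of $f_{i,e}(\vs)$, keeping tied labels in their original order, and put
\begin{equation}\label{eq:y}
y_i=\max(0,f_{i,e}(\vs)),\qquad \beta=y_1+\dots+y_r.
\end{equation}
Then $y_1\ge\dots\ge y_k\ge0$. Also $y_1=f_{1,e}(\vs)$, since the largest marginal value is non-negative.

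\begin{lemma}\label{lem:gap}
There are a label $p$ and numbers $d_1,\dots,d_k\ge0$, with $d_p=0$ and $d_1+\dots+d_r\le\beta$, such that every label $q$ satisfies
\[
G(\vs)-G(\vs+q\unit{e})\ \le\ y_p+d_q.
\]
\end{lemma}

\begin{proof}
Write a best orthant extending $\vs$ as $\vt+p\unit{e}$ with $t_e=0$, and let $a_i=f_{i,e}(\vt)$. By \eqref{eq:dr}, $a_i\le y_i$ for all $i$. Set $d_p=0$, and $d_i=y_i-a_i\ge0$ for $i\ne p$. By $r$-wise monotonicity at $\vt$,
\[
\sum_{i\le r}d_i\ \le\ \sum_{i\le r}(y_i-a_i)\ \le\ \beta.
\]
The orthant $\vt+q\unit{e}$ extends $\vs+q\unit{e}$, so
\begin{align*}
G(\vs)-G(\vs+q\unit{e})
&\le\bigl[f(\vt+p\unit{e})-f(\vs)\bigr]-\bigl[f(\vt+q\unit{e})-f(\vs+q\unit{e})\bigr]\\
&\le a_p-a_q+y_q.
\end{align*}
The last expression equals $y_p$ if $q=p$, and equals $a_p+d_q\le y_p+d_q$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Each step takes $q=1$ and increases $f$ by $y_1$. By Lemma~\ref{lem:gap}, the gap drops by at most $y_1+\beta\le(1+r)y_1$. Summing over the steps gives $\OPT-f(\zero)\le(1+r)(f(\vs)-f(\zero))$ for the output $\vs$. The theorem follows because $f(\zero)\ge0$.
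\end{proof}

\section{A Randomized Greedy Algorithm}\label{sec:rand}

The randomized algorithm chooses among the $r$ best labels, with probabilities proportional to the $y_i$. For $r=k$ it is exactly the randomized greedy algorithm of~\cite{WZ}. This includes the case $\beta=0$: there, $r$-wise monotonicity forces every marginal value to be $0$, so the labels keep their original numbers.

\begin{algorithm}[H]
\caption{Randomized Greedy}\label{alg:rand}
\begin{algorithmic}
\State $\vs\gets\zero$
\For{each $e\in U$}
\State Number the labels and compute $y_1,\dots,y_k$ and $\beta$ as in \eqref{eq:y}.
\If{$\beta>0$}
\State Draw $q\in\{1,\dots,r\}$ with $\Pr[q=i]=y_i/\beta$.
\Else
\State $q\gets1$
\EndIf
\State $s_e\gets$ the label numbered $q$
\EndFor
\State \Return $\vs$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\cite{WZ} for $r=k$]\label{thm:rand}
For $2\le r\le k$, the output $\vs$ of Algorithm~\ref{alg:rand} satisfies
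\[
\Bigl(1+\sqrt{r/2}\Bigr)\,\E[f(\vs)]\ \ge\ \OPT.
\]
\end{theorem}

\begin{proof}
Let $\alpha=\sqrt{r/2}$. We show that in each step, conditioned on the current solution $\vs$,
\begin{equation}\label{eq:step}
\E\bigl[G(\vs)-G(\vs+q\unit{e})\bigr]\ \le\ y_1+y_2\ \le\ (1+\alpha)\,\E\bigl[f_{q,e}(\vs)\bigr].
\end{equation}
Taking expectations over the earlier choices and summing over the steps then gives $\OPT-f(\zero)\le(1+\alpha)(\E[f(\vs)]-f(\zero))$ for the output $\vs$. This suffices because $f(\zero)\ge0$.

If $\beta=0$, the middle and right terms of \eqref{eq:step} are $0$, and the left term is at most $0$ by Lemma~\ref{lem:gap}. So assume $\beta>0$.

In Lemma~\ref{lem:gap}, the weights $d_1/\beta,\dots,d_r/\beta$ are non-negative with sum at most $1$, and $d_p=0$. Hence the expected drop in the gap is at most
\[
y_p+\sum_{i\le r}\frac{y_id_i}{\beta}\ \le\ y_p+\max_{i\ne p}y_i\ \le\ y_1+y_2.
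\]
This is the first inequality in \eqref{eq:step}.

A label drawn with positive probability has $f_{q,e}(\vs)=y_q$, so $\E[f_{q,e}(\vs)]=\sum_{i\le r}y_i^2/\beta$. We use $4uv\le(u+v)^2$ with $u=\alpha(y_1+y_2)$ and $v=\beta$, then Cauchy--Schwarz, and finally $r=2\alpha^2$:
\begin{align*}
4\alpha(y_1+y_2)\beta
&\le\Bigl((1+\alpha)y_1+(1+\alpha)y_2+\sum_{3\le i\le r}y_i\Bigr)^2\\
&\le\bigl(2(1+\alpha)^2+r-2\bigr)\sum_{i\le r}y_i^2
\ =\ 4\alpha(1+\alpha)\sum_{i\le r}y_i^2.
\end{align*}
Dividing by $4\alpha\beta$ gives the second inequality in \eqref{eq:step}.
\end{proof}

By Theorem~\ref{thm:char}, both guarantees apply to $k$-submodular functions with $r=2$. We recover the ratio $1/3$ of~\cite{WZ}, and the ratio $1/2$ of~\cite{ITY} with the sampling rule of~\cite{Top2}.

\begin{corollary}
For every $k\ge2$ and every non-negative $k$-submodular function, Algorithm~\ref{alg:det} returns a solution of value at least $\OPT/3$, and Algorithm~\ref{alg:rand} with $r=2$ returns one of expected value at least $\OPT/2$.
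\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Lemma~\ref{lem:gap} explains the difference between the two ratios. Apart from the term $y_p$, the losses $d_i$ of the $r$ best labels share a single budget $\beta$. A deterministic choice may be charged the whole budget, which can be as large as $ry_1$. Proportional sampling takes label $i$ with probability only $y_i/\beta$, so its expected charge is at most one of the $y_i$, however the budget is divided.

\WZ{} showed that the ratio $1/(1+r)$ is tight for Algorithm~\ref{alg:det}. In the last display of the proof of Theorem~\ref{thm:rand}, equality holds for $y_1=y_2=1+\alpha$ and $y_3=\dots=y_r=1$, so the constant in that step cannot be improved. This does not show that the guarantee itself is tight, and we do not know the best ratio attainable with polynomially many value queries when $r\ge3$.

\end{document}
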